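# A short proof of the misclassification bias expansion for beta-mixed hierarchical models with finitely many covariate values

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper gives a short proof of the Pashkevich–Kharin expansion for the bias of the maximum likelihood estimator when grouped binary responses are independently misclassified with small probabilities. The data follow the beta-binomial model, or the beta-logistic model with finitely many covariate values. As in the original statement, the information matrix must be nonsingular, and this is reduced to an explicit condition on the design. The proof uses the moment formula for the beta parameters, one elementary inequality, and the effect of a single wrong response. It needs neither the distribution of the distorted counts nor the theory of misspecified models. It also shows that the estimator exists with probability tending to one, and that the remainder is quadratic in the distortion levels up to a uniform sampling error. The accompanying distribution, estimation and forecasting theorems are rederived.

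## 1 Introduction

Binary responses collected in clusters usually vary more than the binomial law permits. A common remedy is to give each cluster its own beta-distributed success probability. This leads to the beta-binomial model (BBM; Skellam 1948) and, when covariates are present, to the beta-logistic model (BLM; Heckman and Willis 1977).

Recording errors bias the usual estimators for binary data (Neuhaus 1999, 2002). For the BBM and the BLM, this effect was quantified by Pashkevich and Kharin (2004), cited below as PK. Dolgui and Pashkevich (2009) later used the distorted beta-binomial model in demand forecasting. PK state ten theorems without naming a principal one. We take as the main theorem their bias expansion for the maximum likelihood (ML) estimator: their Theorem 6, together with its beta-binomial case, Theorem 3. It answers the estimation part of their first research problem for both models, and it has their longest proof.

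Three routes to this expansion are known to us. PK compute the distribution of the distorted counts, expand it, and linearize the limiting likelihood equations. They also point out that the misspecification theory of White (1982) could be used. Finally, one could verify the identifiability and rank hypotheses of Birch (1964), who linearized the multinomial ML-estimator in the cell frequencies. Birch's theorem is the closest earlier result to our argument, and formula (15) below is a smooth special case of it.

The present proof invokes none of these results. It rests on the observation that the method-of-moments (MM) formula is an explicit smooth inverse of the model. Combined with a finite form of the Hellinger "basic inequality" (see van de Geer 1993), this inverse gives the existence of the ML-estimator, its distance from the true value, and the nonsingularity of the information matrix. The ingredients are classical, and the contribution is the short, complete proof obtained by combining them.

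The other eight theorems of PK are also proved, with misprints corrected where indicated. Two further known ideas are used for them. One is the binomial convolution form of a misclassified count, which underlies PK's Theorem 1 (see also Yang et al. 2025). The other is the binomial mixture over a rescaled beta law (Lord 1964; Hanson 1991). PK's Theorems 1 and 10 already had proofs of a few lines, and no simplification is claimed for those two.

Section 2 fixes the models. Section 3 treats the distorted distribution and the moment estimators, Section 4 contains the main theorem, and Section 5 deals with forecasting. Section 6 gives a numerical check and Section 7 concludes. Proofs are collected in the Mathematical Appendix, where the proof of the main theorem is independent of the other proofs.

## 2 Mathematical models and research problems

There are $k$ independent clusters. Cluster $i$ has a covariate $Z_i\in\mathbb R^m$ and $n_i$ binary responses. The following is assumed throughout.

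**A1.** Given $Z_i$, the success probability $p_i$ has the beta law with parameters $\alpha(Z_i),\beta(Z_i)$. Given $Z_i$ and $p_i$, the responses are independent Bernoulli trials with this probability.

**A2.** Given all these variables, the responses are flipped independently: a zero with probability $\varepsilon_0$, a one with probability $\varepsilon_1$.

The two models are

- BBM: $\alpha(Z)=\alpha$, $\beta(Z)=\beta$, $n_i=n$, with $\theta=(\alpha,\beta)\in(0,\infty)^2$;
- BLM: $\alpha(Z)=e^{Z^Ta}$, $\beta(Z)=e^{Z^Tb}$, with $\theta=(a,b)\in\mathbb R^{2m}$.

The true parameter is $\theta^0$. For estimation, a design condition is added.

**A3.** In the BBM, $n\ge2$. In the BLM, each $Z_i$ takes the values $\vartheta_1,\dots,\vartheta_d$ with probabilities $\rho_1,\dots,\rho_d>0$. A cluster with covariate $\vartheta_q$ has size $N_q\ge1$, and the vectors $\vartheta_q$ with $N_q\ge2$ span $\mathbb R^m$.

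For the BBM we put $d=\rho_1=1$ and $N_1=n$. PK assume the same finite design with $\rho_q=1/d$. They do not state the conditions on sizes and span, but the matrix they invert is singular without them (Remark 1 in the Appendix). Thus A3 loses no case of their theorem.

In formulas about one cluster, $n,\alpha,\beta,p$ refer to that cluster, and $y$ and $x$ are its true and recorded numbers of successes. Put $\nu=\alpha+\beta$, $\varepsilon=(\varepsilon_0,\varepsilon_1)^T$ and $\kappa=1-\varepsilon_0-\varepsilon_1$. By A1,

$$P\{y=r\}=P^0_r(n,\alpha,\beta)=\binom nr\frac{B(\alpha+r,\beta+n-r)}{B(\alpha,\beta)}. \tag{1}$$

Given $p$, the recorded responses are again independent Bernoulli trials, so

$$x\mid p\sim \mathrm{Bin}(n,\tilde p),\qquad \tilde p=\varepsilon_0+\kappa p. \tag{2}$$

For $n\ge2$, let $u_1=E\{y\}/n=E\{p\}$ and $u_2=E\{y(y-1)\}/(n(n-1))=E\{p^2\}$. The beta law satisfies $E\{p\}=\alpha/\nu$ and $E\{p(1-p)\}=\nu\operatorname{Var}p$. Hence the classical moment formula holds:

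$$(\alpha,\beta)=\frac{u_1-u_2}{u_2-u_1^2}\,(u_1,\;1-u_1). \tag{3}$$

A procedure is called *classical* if it treats $x$ as though it were $y$. The problems are (i) to measure the error of the classical procedures and (ii) to correct it.

## 3 Moment estimation of the beta-binomial model

**Distribution of the recorded count.** The first theorem describes how the flips act on the law (1).

**Theorem 1** (PK, Theorem 1). *Under A1 and A2, for all $\varepsilon_0,\varepsilon_1\in[0,1]$, one has $P\{x=r\}=\sum_{s=0}^n w_{rs}P^0_s$, where*

$$w_{rs}=\sum_{l=\max(s,r)}^{\min(n,s+r)}\binom{s}{l-r}\binom{n-s}{l-s}\varepsilon_0^{l-s}(1-\varepsilon_0)^{n-l}\varepsilon_1^{l-r}(1-\varepsilon_1)^{s+r-l}. \tag{4}$$

**Classical and corrected estimators.** Let $m_j=k^{-1}\sum_i x_i^j$, and define

$$\hat\theta_{MM}=\frac{\mu}{\Delta}\,(\delta_\alpha,\delta_\beta)^T, \tag{5}$$

where

$$\delta_\alpha=m_1-n\varepsilon_0,\qquad \delta_\beta=n-m_1-n\varepsilon_1,$$

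$$\mu=nm_1-m_2-(n-1)(\varepsilon_0\delta_\beta+\varepsilon_1m_1),\qquad \Delta=\kappa\big(nm_2-nm_1-(n-1)m_1^2\big).$$

The classical estimator $\tilde\theta_{MM}$ is (3) evaluated at the sample moments of $x$.

**Theorem 2** (PK, Theorems 2 and 4). *Consider the BBM under A1–A3, with $\theta^0=(\alpha,\beta)$.*

*(a) For small $\varepsilon$,*

$$\tilde\theta_{MM}-\theta^0=\begin{pmatrix}\alpha+2\beta+1&\alpha(\alpha+1)/\beta\\ \beta(\beta+1)/\alpha&2\alpha+\beta+1\end{pmatrix}\varepsilon+O(|\varepsilon|^2)+O_P(k^{-1/2}). \tag{6}$$

*(b) If $\varepsilon$ is known and $\kappa\ne0$, then $\sqrt k\,(\hat\theta_{MM}-\theta^0)$ has a centred normal limit.*

Here and in Theorem 4(a), a centred limit law is how we read PK's "consistent and asymptotically unbiased". Expectations cannot be used, since the estimators are undefined with positive probability for each finite $k$.

## 4 Likelihood estimation of the beta-binomial and beta-logistic models

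**Bias of the classical ML-estimator.** Let $-H$ be the Fisher information of one undistorted cluster at $\theta^0$. Explicit expressions for $H$ and for the two-column matrix $G$ are given in (12) and (13) of the Appendix.

**Theorem 3** (main theorem; PK, Theorems 3 and 6). *Consider the BBM or the BLM under A1–A3. Then $H$ is negative definite. There are constants $c,C>0$, depending only on $\theta^0$ and the design, and random variables $\xi_k\ge0$ with $E\{\xi_k^2\}\le1/k$, with the following property. Whenever $|\varepsilon|+\xi_k\le c$, the classical likelihood attains its global maximum, and every maximizer $\tilde\theta$ satisfies*

$$\big|\tilde\theta-\theta^0+H^{-1}G\varepsilon\big|\le C\big(|\varepsilon|^2+\xi_k\big). \tag{7}$$

*In particular, for $|\varepsilon|\le c/2$ the estimator exists with probability at least $1-4/(c^2k)$, and, uniformly in such $\varepsilon$,*

$$\tilde\theta-\theta^0=-H^{-1}G\varepsilon+O(|\varepsilon|^2)+O_P(k^{-1/2}). \tag{8}$$

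PK state (8) with $o(|\varepsilon|)$ in place of $O(|\varepsilon|^2)$. Their matrices are matched with ours in Remark 2.

**Comparison with earlier proofs.** PK derive the weights (4), expand the distorted probabilities, rewrite the likelihood through cumulative frequencies, pass to limiting equations, and linearize them. The last step takes for granted that the maximizer lies near $\theta^0$. Our proof uses no weights, no rewritten likelihood and no limiting equations, and it proves that the maximizer lies near $\theta^0$.

White's route requires a unique pseudo-true parameter for each $\varepsilon$, a reduction to a compact parameter set, a limit theorem around that parameter, and implicit differentiation. None of these occurs here, because sampling error and misclassification are handled together as one perturbation of the cell frequencies.

Birch's route requires a general theorem that contains the analytic difficulty, and a check of its hypotheses. Here Step 1 of the proof does the work of that check. The general theorem is replaced by one inequality and one Taylor expansion.

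**Estimation with known distortion levels.** The same argument justifies PK's two corrections of the ML-estimator. Let $W=(w_{rs})$. For one cluster, with $\alpha,\beta$ regarded as functions of $\theta$, put

$$e_\theta=\varepsilon_0\left(\frac{x(\beta+n-x)}{\alpha+x-1}-(n-x)\right)+\varepsilon_1\left(\frac{(n-x)(\alpha+x)}{\beta+n-x-1}-x\right). \tag{9}$$

The first fraction is read as zero for $x=0$, and the second for $x=n$. Let $g$ be the sum of the gradients $\nabla e_\theta$ over the clusters, and let $J$ be the Hessian of the classical log-likelihood, both at $\theta^0$.

**Theorem 4** (PK, Theorems 5 and 7). *Assume A1–A3.*

*(a) In the BBM with known $\varepsilon$ and $\kappa\ne0$, the matrix $W$ is invertible. Let $f$ be the empirical law of the recorded counts. The classical ML-estimator $\hat\theta$ computed from $W^{-1}f$ exists with probability tending to one, and $\sqrt k\,(\hat\theta-\theta^0)$ has a centred normal limit.*

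*(b) In either model, for small $\varepsilon$, one has $\tilde\theta-\theta^0=J^{-1}g+O(|\varepsilon|^2)+O_P(k^{-1/2})$.*

The vector $g$ is the one used in PK's proof. In their displayed formula for its component $g^b$, the $\varepsilon_1$ term needs a minus sign.

## 5 Forecasting for beta-mixed hierarchical models

**Classical and optimal predictors.** The classical predictor of $p$ is $(\hat\alpha+x)/(\hat\alpha+\hat\beta+n)$. As in PK's calculation, $\hat\alpha,\hat\beta>0$ are treated as fixed numbers. Put

$$Q(u,v)=\beta(\beta+1)u^2-2\alpha\beta uv+\alpha(\alpha+1)v^2,$$

$$\eta^\alpha=1+2\,\frac{(\alpha+1)\hat\beta-(\hat\alpha+1)\beta}{\nu+1},\qquad \eta^\beta=1+2\,\frac{(\beta+1)\hat\alpha-(\hat\beta+1)\alpha}{\nu+1}.$$

**Theorem 5** (PK, Theorems 8–10). *Assume A1 and A2.*

*(a) For fixed $\hat\alpha,\hat\beta>0$, the mean square error $R$ of the classical predictor satisfies*

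$$(\hat\alpha+\hat\beta+n)^2R=\frac{n\alpha\beta+Q(\hat\alpha,\hat\beta)+n(n-1)Q(\varepsilon_0,\varepsilon_1)}{\nu(\nu+1)}+\frac{n(\beta\eta^\beta\varepsilon_0+\alpha\eta^\alpha\varepsilon_1)}{\nu}. \tag{10}$$

*(b) Given a value $x$ of positive probability, the law of $p$ is the mixture of the laws $\mathrm{Beta}(\alpha+s,\beta+n-s)$ with weights $\omega_{xs}=w_{xs}P^0_s/\sum_l w_{xl}P^0_l$. The mean square optimal predictor is $\sum_s\omega_{xs}(\alpha+s)/(\nu+n)$.*

Formula (10) is PK's formula (21). With the true parameters, $\eta^\alpha=\eta^\beta=1$ and $Q(\alpha,\beta)=\alpha\beta\nu$. This gives their Theorem 8 with one correction: the linear term of their formula (20) must be divided by $\nu$ rather than $\nu(\nu+1)$.

## 6 Numerical example

For $n=2$ the BBM is saturated, so the ML- and MM-estimators coincide near the true law. Expansions (6) and (8) must then agree. For $\alpha=\beta=1$, formula (12) gives

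$$H=\frac1{36}\begin{pmatrix}-14&13\\13&-14\end{pmatrix},\qquad G=\frac16\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\qquad -H^{-1}G=\begin{pmatrix}4&2\\2&4\end{pmatrix}.$$

The last matrix is indeed the one in (6).

## 7 Conclusion

For a finite nondegenerate design and small independent flips, the bias of the classical ML-estimator can be found without the distorted distribution. The moment formula and the Hellinger inequality confine every maximizer to a small ball, and inside that ball only single flips matter to first order. Designs with infinitely many covariate values lie outside PK's Theorem 6 and are not treated here. Neither are PK's numerical algorithms for unknown distortion levels.

## Mathematical Appendix

**Basic notation.** The Euclidean norm is $|\cdot|$, and $\nabla$ denotes differentiation in $\theta$. For a vector $\lambda$ and a function $\varphi$ on the same finite set, $\lambda[\varphi]=\sum\lambda\varphi$. Products, quotients and square roots of such vectors are taken coordinatewise. In the proof of Theorem 3, all constants depend only on $\theta^0$ and the design.

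**Proof of Theorem 1.** Given $p$ and true responses with $y=s$, assumption A2 shows that $x$ has the generating function

$$(1-\varepsilon_0+\varepsilon_0t)^{n-s}\,\big(\varepsilon_1+(1-\varepsilon_1)t\big)^s .$$

Taking $t^{l-s}$ from the first factor and $t^{s+r-l}$ from the second shows that the coefficient of $t^r$ is (4). Now average over $y$. ∎

**Proof of Theorem 2.** Both estimators are rational functions of $(m_1,m_2)$. By the central limit theorem and the delta method, it suffices to evaluate them at the population moments, provided the denominators there are nonzero. By (2), these moments are $m_1=nE\{\tilde p\}$ and $m_2-m_1=n(n-1)E\{\tilde p^2\}$. The denominators are nonzero multiples of $\operatorname{Var}\tilde p=\kappa^2\operatorname{Var}p>0$.

(a) Let $(\alpha',\beta')$ be the value of (3) at the moments of $\tilde p$, and let $\nu'=\alpha'+\beta'$. Then

$$\nu'+1=\frac{E\{\tilde p\}E\{1-\tilde p\}}{\operatorname{Var}\tilde p}=(\nu+1)\Big(1+\frac{\nu\varepsilon_0}{\kappa\alpha}\Big)\Big(1+\frac{\nu\varepsilon_1}{\kappa\beta}\Big),\qquad \alpha'=\frac{\nu'}{\nu}(\alpha+\beta\varepsilon_0-\alpha\varepsilon_1).$$

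Hence $\alpha'-\alpha=(\nu+1)(\varepsilon_0+\alpha\varepsilon_1/\beta)+\beta\varepsilon_0-\alpha\varepsilon_1+O(|\varepsilon|^2)$. This is the first row of (6). The second row follows by exchanging zeros and ones.

(b) Since $\tilde p-\varepsilon_0=\kappa p$ and $1-\varepsilon_1-\tilde p=\kappa(1-p)$, the population values are

$$\delta_\alpha=n\kappa E\{p\},\quad \delta_\beta=n\kappa E\{1-p\},\quad \mu=n(n-1)\kappa^2E\{p(1-p)\},\quad \Delta=n^2(n-1)\kappa^3\operatorname{Var}p.$$

Thus (5) reduces to (3). ∎

**Expressions for Theorem 3.** By (1),

$$\log P^0_r=\log\binom nr+\sum_{j=0}^{r-1}\log(\alpha+j)+\sum_{j=r}^{n-1}\log(\beta+n-j-1)-\sum_{j=0}^{n-1}\log(\nu+j). \tag{11}$$

When $r$ rises from $j$ to $j+1$, the gradient of (11) in $(\alpha,\beta)$ therefore changes by

$$\gamma_j=\Big(\frac1{\alpha+j},\;-\frac1{\beta+n-j-1}\Big)^T.$$

Using the size and the true parameters of a cluster of type $q$, put

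$$
\begin{aligned}
G_q&=\sum_{j=0}^{n-1}\gamma_j\,\big((n-j)P^0_j,\;-(j+1)P^0_{j+1}\big),\\
H_q&=\sum_{j=0}^{n-1}\left[\frac1{(\nu+j)^2}\begin{pmatrix}1&1\\1&1\end{pmatrix}-\operatorname{diag}\left(\frac{P\{y>j\}}{(\alpha+j)^2},\frac{P\{y\le j\}}{(\beta+n-j-1)^2}\right)\right].
\end{aligned} \tag{12}
$$

The matrix $H_q$ is the mean Hessian of (11), that is, minus the information about $(\alpha,\beta)$. Passing from the gradient in $(\alpha,\beta)$ to the gradient in $\theta$ multiplies it by $A_q$, where $A_q=I$ in the BBM and $A_q=\begin{pmatrix}\alpha\vartheta_q&0\\0&\beta\vartheta_q\end{pmatrix}$ in the BLM. The matrices of the theorem are

$$H=\sum_q\rho_qA_qH_qA_q^T,\qquad G=\sum_q\rho_qA_qG_q. \tag{13}$$

**Proof of Theorem 3.** Classify the clusters into cells $(q,r)$ by type and count. Without distortion, the cell probabilities are

$$P_\theta(q,r)=\rho_q\,P^0_r\big(N_q,\alpha(\vartheta_q),\beta(\vartheta_q)\big).$$

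They are positive and smooth in $\theta$. Put $\pi=P_{\theta^0}$ and $\sigma_\theta=\nabla\log P_\theta$, and write $\sigma,\nabla\sigma$ for the values at $\theta^0$. Differentiating $\sum P_\theta=1$ gives $\pi[\sigma]=0$ and $\pi[\nabla\sigma]=-\pi[\sigma\sigma^T]=H$.

Let $f$ be the vector of observed relative cell frequencies, so that the classical estimator maximizes $f[\log P_\theta]$. Put $h=|f-\pi|$ and $\xi_k=|f-E\{f\}|$. Summing the variances of the coordinates gives $E\{\xi_k^2\}\le1/k$.

*Step 1: the probabilities control the parameter.* For $N_q\ge2$, formula (3) expresses $\alpha(\vartheta_q)$ and $\beta(\vartheta_q)$ as rational functions of $P_\theta$ whose denominators are nonzero at $\pi$. In the BLM, A3 makes $a$ and $b$ fixed linear functions of the logarithms of these numbers. Thus $\theta=T(P_\theta)$ for all $\theta$, where $T$ is smooth near $\pi$. So there is $c_0>0$ such that

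$$|\theta-\theta^0|=O(|P_\theta-\pi|)\quad\text{for every }\theta\text{ with }|P_\theta-\pi|\le c_0. \tag{14}$$

If $z^THz=0$, then $z^T\sigma=0$ in every cell. Then $P_{\theta^0+tz}-\pi=O(t^2)$, and (14) forces $z=0$. Hence $H$ is negative definite.

*Step 2: the likelihood controls the probabilities.* Take any $\theta$ with $f[\log P_\theta]\ge f[\log\pi]$, and put $v=\sqrt{P_\theta}-\sqrt\pi$. Both square roots are unit vectors, so $2\sum v\sqrt\pi=-|v|^2$. The inequality $\log t\le2(\sqrt t-1)$ and the Cauchy–Schwarz inequality give

$$0\le f\Big[\log\frac{P_\theta}{\pi}\Big]\le2f\Big[\frac v{\sqrt\pi}\Big]=2(f-\pi)\Big[\frac v{\sqrt\pi}\Big]-|v|^2\le\frac{2h|v|}{\sqrt{\min\pi}}-|v|^2.$$

Hence $|P_\theta-\pi|\le2|v|\le4h/\sqrt{\min\pi}$. For small $h$, (14) puts all such $\theta$ in a closed ball of radius $O(h)$ about $\theta^0$, inside the parameter space. The global maximum is therefore attained, and every maximizer satisfies $\tilde\theta-\theta^0=O(h)$.

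*Step 3: linearization.* At a maximizer, Taylor's formula and $f[\nabla\sigma]=H+O(h)$ give

$$0=f[\sigma_{\tilde\theta}]=f[\sigma]+H(\tilde\theta-\theta^0)+O(h^2). \tag{15}$$

So far, $f$ could have been any probability vector close to $\pi$.

*Step 4: one flip.* Given the true responses of a cluster, a specified zero is the only flipped response with probability $\varepsilon_0+O(|\varepsilon|^2)$. For a specified one, this probability is $\varepsilon_1+O(|\varepsilon|^2)$. Two or more flips have probability $O(|\varepsilon|^2)$. Therefore, for any fixed function $\varphi$ on the cells,

$$f[\varphi]=\pi[\varphi]+\pi[L\varphi]+O(|\varepsilon|^2+\xi_k), \tag{16}$$

where

$$L\varphi(q,r)=\varepsilon_0(N_q-r)\big(\varphi(q,r+1)-\varphi(q,r)\big)+\varepsilon_1r\big(\varphi(q,r-1)-\varphi(q,r)\big),$$

and terms with a zero coefficient are omitted.

Taking cell indicators in (16) gives $h=O(|\varepsilon|+\xi_k)$. So (15) applies if $c$ is small, and $h^2=O(|\varepsilon|^2+\xi_k)$. Now take $\varphi=\sigma$. Its increments are $A_q\gamma_j$, so $\pi[L\sigma]=G\varepsilon$ by (12) and (13). Thus $f[\sigma]=G\varepsilon+O(|\varepsilon|^2+\xi_k)$, and (15) gives (7). Chebyshev's inequality for $\xi_k$ gives the remaining claims. ∎

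**Remark 1.** The law of a cluster of size one depends only on $\alpha/\beta$. In the BBM with $n=1$, the information is therefore singular. In the BLM, suppose that $z\ne0$ is orthogonal to every $\vartheta_q$ with $N_q\ge2$. Then replacing $(a,b)$ by $(a+tz,b+tz)$ leaves $P_\theta$ unchanged, and $H$ is again singular. Together with Step 1, this shows that the size and span conditions in A3 are equivalent to the invertibility of $H$.

**Remark 2.** For $\rho_q=1/d$, the matrices in PK's Theorem 6 are $dH$ and $dG$, and the factor $d$ cancels in (8). The extra sums in their diagonal blocks are mean scores and vanish.

In their Theorem 3, the first matrix is $H$. The second is $-G$, whose rows in their notation are $(S_{\alpha p},S^+_{\alpha p})$ and $(S_{\beta p},S^+_{\beta p})$. Their displayed assignment of these entries contains a misprint, since it equates $S^+_{\alpha p}>0$ with $S^+_{\beta p}<0$.

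**Proof of Theorem 4.** (a) By (2), $W$ maps the probability vector of $\mathrm{Bin}(n,p)$ to that of $\mathrm{Bin}(n,\varepsilon_0+\kappa p)$. Binomial vectors with $n+1$ distinct parameters in $(0,1)$ are linearly independent, by the Vandermonde determinant. So $W$ is invertible when $\kappa\neq0$.

The columns of $W$ sum to one, hence $W^{-1}f$ has total mass one. By Theorem 1, $E\{f\}=W\pi$, so $\sqrt k\,(W^{-1}f-\pi)$ has a centred normal limit. In particular, $W^{-1}f$ is a positive probability vector close to $\pi$ with probability tending to one. Steps 2 and 3, applied to it, give

$$\hat\theta-\theta^0=-H^{-1}(W^{-1}f-\pi)[\sigma]+O_P(1/k),$$

which proves (a).

(b) By (1),

$$\frac{P^0_{r+1}}{P^0_r}=\frac{(n-r)(\alpha+r)}{(r+1)(\beta+n-r-1)}.$$

Collecting the coefficient of each $\varphi(q,r)$ then shows that $P_\theta[L\varphi]=P_\theta[e_\theta\varphi]$. For $\varphi=1$ this reads $P_\theta[e_\theta]=0$. Differentiating at $\theta^0$ gives

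$$\pi[\nabla e]=-\pi[e\sigma]=-\pi[L\sigma]=-G\varepsilon.$$

Since $e$ is linear in $\varepsilon$, we have $g/k=f[\nabla e]=-G\varepsilon+O(|\varepsilon|h)$. Also $J/k=H+O(h)$. Hence $J^{-1}g=-H^{-1}G\varepsilon+O(|\varepsilon|^2+\xi_k)$ for small $h$, and (7) completes the proof. ∎

**Proof of Theorem 5.** (a) Put $U=\hat\alpha(1-p)-\hat\beta p$ and $V=\tilde p-p=\varepsilon_0(1-p)-\varepsilon_1p$. By (2), given $p$, the scaled error $\hat\alpha+x-(\hat\alpha+\hat\beta+n)p$ has mean $U+nV$ and variance $n(p+V)(1-p-V)$. Its conditional second moment is therefore

$$np(1-p)+U^2+n(n-1)V^2+nV\psi(p),\qquad \psi(p)=1-2p+2U.$$

Since $E\{(u(1-p)-vp)^2\}=Q(u,v)/(\nu(\nu+1))$, the first three terms average to the first fraction in (10). Since $\psi$ is affine,

$$E\{(1-p)\psi(p)\}=\frac\beta\nu\,\psi\Big(\frac{\alpha}{\nu+1}\Big)=\frac{\beta\eta^\beta}{\nu},\qquad E\{p\,\psi(p)\}=\frac\alpha\nu\,\psi\Big(\frac{\alpha+1}{\nu+1}\Big)=-\frac{\alpha\eta^\alpha}{\nu}.$$

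These give the second fraction.

(b) By the proof of Theorem 1, $x$ and $p$ are independent given $y$. Given $y=s$, the law of $p$ is $\mathrm{Beta}(\alpha+s,\beta+n-s)$. Bayes' formula gives $P\{y=s\mid x\}=\omega_{xs}$. This proves the mixture formula, and the conditional mean minimizes the mean square error. ∎
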